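# Training Tensor Attention Without Bounded Entries: A Partition Rank Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor attention of order $m$ scores every $m$-tuple of tokens through a weight tensor $\mathsf X$, so direct evaluation on $n$ tokens costs $n^m$. The almost linear time training algorithm for it needs very small entries, and the known lower bounds concern particular tensors. We determine, for every order, which weight tensors allow a polynomial speedup when the entries are unrestricted.

If $\mathsf X$ has partition rank $r$, we compute the output and all gradients in expected time $n^{m-\eta}$, up to a polynomial in the head dimension and the bit length. The saving $\eta=1/\mathrm{poly}(r)$ depends on neither the dimension nor the temperature. Conversely, every tensor of large partition rank simulates ordinary tensor attention of large head dimension. Under the $m$-Orthogonal Vectors hypothesis, a family of weight tensors therefore admits a polynomial speedup if and only if its partition rank is bounded.

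We also give a finer classification for running times that may depend polynomially on the size of the entries. In order three, under the same hypothesis, the exponent of every family is $1$, lies between $2$ and the matrix multiplication exponent, or is $3$.

## 1 Introduction

A standard attention head compares tokens two at a time. Sanford, Hsu and Telgarsky [SHT23] showed that one small layer of such heads cannot detect simple relations among three tokens. Tensor attention [SHT23, AS24] removes this limitation by applying the softmax to a multilinear function of $m\ge3$ tokens. The price is a table of $n^m$ scores.

Alman and Song [AS24] computed the third-order forward pass in time $n^{1+o(1)}$ when the head dimension is $d=O(\log n)$ and all entries are $o(\sqrt[3]{\log n})$. Cao, Liang, Shi and Song [CLSS24] obtained the same time for the gradient. They also gave a conditional cubic lower bound for slightly larger entries, and they left higher orders open. Their bound on the entries keeps all scores at $o(\log n)$. Any two attention weights in a row then differ by a factor $n^{o(1)}$, so the head cannot concentrate on a few tuples.

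The training problem of [CLSS24] is posed for a general weight tensor $\mathsf X$, but its hard instance takes $\mathsf X$ to be a multiple of the identity. Other choices behave differently. Strassen attention [K+25] uses a sum of three inner products and reduces to matrix multiplication, although the numbers multiplied have bit length proportional to the range of the scores. Small head dimension also helps, even for large entries [GHSXY26], but the saving vanishes as $d$ grows. Table 1 summarizes these results.

**Table 1.** Speedups over direct evaluation.

| Reference | Order | Weight tensor | Entries | Pass |
|---|---|---|---|---|
| [AS24] | 3 | tensor rank $O(\log n)$ | $o(\sqrt[3]{\log n})$ | Forward |
| [CLSS24] | 3 | tensor rank $O(\log n)$ | $o(\sqrt[3]{\log n})$ | Backward |
| [GHSXY26] | 2 | constant rank | unrestricted | Both |
| [K+25, CPA26] | $\ge3$ | certain sums of inner products | unit-cost arithmetic | Forward |
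| Ours (Theorem 4.2) | every $m$ | bounded partition rank | unrestricted | Both |

This raises the following question.

> *Which weight tensors allow tensor attention to be trained polynomially faster than brute force, with no bound on the entries?*

The answer is given by partition rank. **We make three contributions.**

- We give a polynomially faster algorithm for every weight tensor of bounded partition rank, in every order and at any temperature (Theorem 4.2). The head dimension may be as large as $n^{o(1)}$.
- We prove a converse for every tensor of large partition rank. Unconditionally, such a tensor simulates ordinary tensor attention of large head dimension. Under the $m$-Orthogonal Vectors hypothesis, even a constant-error approximation of its gradient needs nearly $n^m$ time (Theorem 5.3). Together with the algorithm, this gives a dichotomy (Corollary 5.4).
- For entries of moderate size, we attach a hypergraph to each family of weight tensors and use it to bound the time exponent from both sides (Theorem 5.5). The bounds coincide whenever the hypergraph is acyclic.

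**Roadmap.** Section 2 fixes notation and defines the problem. Section 3 expresses the gradients as marginals. Section 4 presents the algorithm, and Section 5 presents the lower bounds and the classification. Section 6 concludes. All proofs are in the appendix.

## 2 Preliminary

Section 2.1 defines the notions of rank that we use, and Section 2.2 defines the training problem.

**Basic notations.** The order $m\ge3$ is fixed, and hidden constants may depend on it. We write $\log$ for the binary logarithm and $\omega$ for the matrix multiplication exponent. For $x\in[n]^m$ and $Q\subseteq[m]$, we write $x_Q=(x_t)_{t\in Q}$. Row $i$ of a matrix $A_t$ is $A_{t,i}$.

**Tensor related notations.** We identify an order-$m$ tensor $\mathsf X\in\mathbb Q^{d\times\cdots\times d}$ with a multilinear form $\mathsf X(a_1,\dots,a_m)$. For $y_1,\dots,y_k\in\mathbb Q^s$, let $\langle y_1,\dots,y_k\rangle=\sum_{l=1}^s\prod_{t=1}^k y_{t,l}$. This form is the identity tensor $\mathsf I_s$.

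### 2.1 Definition of Tensor Ranks

**Definition 2.1 (Partition rank, [Nas20]).** A *product term* in the variables $a_1,\dots,a_m$ is an expression $\prod_{Q\in\pi}f_Q(a_Q)$, where $\pi$ is a partition of $[m]$. The sets $Q\in\pi$ are its *blocks*. The term is *split* if it has at least two blocks. The *partition rank* $\operatorname{prk}(\mathsf X)$ is the least number of split terms with rational multilinear factors that sum to $\mathsf X$. Allowing only singleton blocks gives the *tensor rank*.

We also speak of product terms and split terms on $[n]^m$. Their factors are arbitrary tables.

For $m=3$, partition rank equals slice rank. For linear forms $g_1,g_2,g_3$, the form
$$g_1(a_1)\langle a_2,a_3\rangle+g_2(a_2)\langle a_1,a_3\rangle+g_3(a_3)\langle a_1,a_2\rangle$$
has partition rank at most $3$ in every dimension. Here each token controls the strength of the interaction between the other two. For $m=4$, the form $\langle a_1,a_2\rangle\langle a_3,a_4\rangle$ has partition rank $1$, while its slice rank grows with $d$.

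**Definition 2.2 (Containment).** Let $J\subseteq[m]$ with $|J|\ge2$. We say that $\mathsf X$ *contains $\mathsf I_s$ on $J$* if there are matrices $U_t\in\mathbb Q^{d\times s}$ for $t\in J$ and vectors $u_t\in\mathbb Q^d$ for $t\notin J$ with the following property. Substituting $a_t=U_ty_t$ for $t\in J$ and $a_t=u_t$ for $t\notin J$ turns $\mathsf X$ into $\sum_{l=1}^s\prod_{t\in J}y_{t,l}$.

Each such $U_t$ is injective, since the identity form is nondegenerate in every argument.

**Definition 2.3 (Cylinder products and cells).** A *cylinder product* on $[n]^m$ is a function $\prod_{t=1}^m f_t(x_{[m]\setminus\{t\}})$. It is stored as $m$ tables of size $n^{m-1}$. A *cell* is a set whose indicator is a cylinder product with $0/1$ tables.

Every split term is a cylinder product, and cylinder products are closed under multiplication.

### 2.2 Key Definitions of Tensor Attention

**Definition 2.4 (Tensor attention).** Let $A_1,\dots,A_m,V_2,\dots,V_m,E\in\mathbb Q^{n\times d}$. For $x\in[n]^m$ and $c\in[d]$, define
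$$S(x)=\mathsf X(A_{1,x_1},\dots,A_{m,x_m}),\qquad P(x)=\frac{e^{S(x)}}{\sum_{x':\,x'_1=x_1}e^{S(x')}},\qquad v_c(x)=\prod_{t=2}^m V_{t,x_t,c}.$$
The output $Y\in\mathbb R^{n\times d}$ and the loss are
$$Y_{i,c}=\sum_{x:\,x_1=i}P(x)v_c(x),\qquad \mathsf{Loss}=\tfrac12\|Y-E\|_F^2 .$$

For $m=3$ this is the loss of [CLSS24], with the factor $1/d$ absorbed into $A_1$ and the value projections already applied. Taking $\mathsf X=\mathsf I_d$ gives ordinary tensor attention with head dimension $d$.

**Definition 2.5 (The problem $\mathsf{Train}(\mathsf X)$).** All input numbers are fractions with a common denominator. The numerators and the denominator have at most $b$ bits, where $b\ge\log(nd)$. The task is to output $Y$ and the gradients of $\mathsf{Loss}$ with respect to $\mathsf X$, every $A_t$ and every $V_t$, with entrywise error at most $2^{-b}$.

The entries may be as large as $2^b$.

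## 3 Exact Tensor Attention Gradient and Marginals

For a weight function $W$ on $[n]^m$ and $t\in[m]$, define the *marginal*
$$\mathsf{Mar}_t(W)_i=\sum_{x:\,x_t=i}P(x)W(x),\qquad i\in[n].$$
The next lemma extends the closed form of [CLSS24] to order $m$. Its proof is in Appendix D.

**Lemma 3.1 (Gradients from marginals).** With $G=Y-E$,
$$\frac{\partial\,\mathsf{Loss}}{\partial S(x)}=P(x)\sum_{c=1}^d G_{x_1,c}\,\bigl(v_c(x)-Y_{x_1,c}\bigr).$$
Moreover, $\mathsf{Train}(\mathsf X)$ reduces in time $n\cdot\mathrm{poly}(d,b)$ to computing $\mathrm{poly}(d)$ marginals with error $2^{-Cb}$, for a constant $C$. Each weight is a product of one-variable functions with $O(b)$-bit values.

Direct evaluation of one marginal takes $n^m$ operations.

## 4 Fast Tensor Attention Gradient Computation at Any Temperature

Section 4.1 states the result, and Section 4.2 states the two lemmas behind it.

**Algorithm 1: Training with bounded partition rank**

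1. Tabulate the $r$ split terms of $S$.
2. Find all row maxima $\mu_i=\max_{x:\,x_1=i}S(x)$ by a simultaneous binary search, using Lemma 4.4.
3. Put $T(x)=S(x)-\mu_{x_1}$ and $L=\Theta(b)$. Replace $e^T$ by $\mathbf 1[T\ge-L]\,p(T)$ for a Taylor polynomial $p$.
4. Expand $p(T)$ into cylinder products.
5. Use Lemma 4.4 to compute the normalizers and then the marginals required by Lemma 3.1.

### 4.1 Main Result for Fast Gradient Computation

We use one external algorithm, due to Bringmann and Gorbachev.

**Lemma 4.1 (Theorem 1.1 in [BG26]).** For every $k\ge2$ there is $\alpha_k\in(0,1]$ with the following property. Given at most $N^{\alpha_k}$ cylinder products on $[N]^k$ with $O(\log N)$-bit integer tables, all $N^k$ values of their sum can be computed in time $N^k\operatorname{polylog}N$.

Longer integers cost an additional factor polynomial in their bit length: write each table in binary and expand the product.

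**Theorem 4.2 (Main result for fast gradient computation).** Suppose $\mathsf X$ is given as a sum of $r\ge1$ split terms whose coefficients are in the format of Definition 2.5. Then a Las Vegas algorithm solves $\mathsf{Train}(\mathsf X)$ in expected time
$$O_r\bigl(n^{m-\eta}\,(db)^{O(r)}\bigr),\qquad \eta=(r+1)^{-O(1)}.$$
For $m=3$ one can take $\eta=\Omega(r^{-3})$.

*Proof sketch.* Only scores within $O(b)$ of their row maximum matter, and on that range the exponential is close to a polynomial. It therefore suffices to sum a cylinder product over the tuples whose score exceeds a threshold. We decide the threshold condition on almost all tuples using few cells. Lemma 4.1 sums over those cells, and the few undecided tuples are handled directly. The full proof is in Appendix E. ∎

### 4.2 Threshold Analysis Techniques

The sign of a sum of split terms need not have low rank. The first lemma shows that, outside a small set, it is nevertheless described by few cells.

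**Lemma 4.3 (Cell approximation).** Let $S$ be a sum of $r$ split terms on $[n]^m$ with $b$-bit integer tables, and let $\varepsilon\in(0,1]$. One can sample $O_r(\varepsilon^{-c})$ pairwise disjoint cells inside $\{S\ge0\}$ that, in expectation, miss at most $\varepsilon n^m$ points of this set. Here $c=c(r)=(r+1)^{O(1)}$, and $c=(r+1)^3$ when $m=3$. The sampling takes time $O_r(\varepsilon^{-c}n^{m-1}\mathrm{poly}(b))$.

The number of cells depends on neither $n$ nor the size of the entries. The second lemma turns this approximation into exact sums.

**Lemma 4.4 (Threshold sums).** Let $S$ be a sum of $r$ split terms and let $W$ be a cylinder product, all with $b$-bit integer tables, where $b\ge\log n$. For any $t\in[m]$, the $n$ numbers
$$\sum_{x:\ x_t=i,\ S(x)\ge0}W(x),\qquad i\in[n],$$
can be computed exactly in expected time $O_r(n^{m-\eta}\mathrm{poly}(b))$, where $\eta=\alpha_m/(2c'+3)$ and $c'$ is the exponent of Lemma 4.3 for $r+1$ terms.

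## 5 Tensor Attention Gradient Lower Bound and Classification

Section 5.1 states the hypothesis. Section 5.2 gives the converse to Theorem 4.2, and Section 5.3 treats entries of moderate size.

### 5.1 Orthogonal Vectors and Tensor Restrictions

The lower bounds of [AS24, CLSS24] assume the Strong Exponential Time Hypothesis, whose refutation was announced in 2026 (see [Gas26]). We use the following weaker hypothesis, which to our knowledge remains open.

**Hypothesis 5.1 ($k$-OV).** For every $\eta>0$ there is $c$ such that no randomized $O(n^{k-\eta})$-time algorithm solves the following problem. Given $k$ lists of $n$ Boolean vectors of length at most $c\log n$, decide whether one can choose $y_t$ from list $t$ so that $\langle y_1,\dots,y_k\rangle=0$.

Enumerating the vectors of $m-k$ lists shows that $m$-OV implies $k$-OV for $2\le k\le m$.

The next lemma, proved in Appendix C, transfers hardness from the identity tensor to an arbitrary tensor.

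**Lemma 5.2 (Restriction).** A rational tensor of order $k\ge2$ and partition rank at least $(s+1)^{k-1}$ contains $\mathsf I_s$ on $[k]$.

### 5.2 Main Result for Hardness

**Theorem 5.3 (Main result for hardness).** Let $\mathsf X$ be a fixed rational tensor of order $m$.

- **Part 1.** If $\operatorname{prk}(\mathsf X)\ge(s+1)^{m-1}$, then $\mathsf{Train}(\mathsf I_s)$ reduces to one instance of $\mathsf{Train}(\mathsf X)$ with the same $n$ and with $O_{\mathsf X}(b)$ bits.
- **Part 2.** Assume $m$-OV. For all $\eta,\delta>0$ there is $r$ such that the following holds whenever $\operatorname{prk}(\mathsf X)\ge r$. No randomized $O(n^{m-\eta})$-time algorithm computes $Y$, or $\partial\mathsf{Loss}/\partial\mathsf X$, with entrywise error $1$. This remains true when $E=0$, $b=O(\log n)$, and all entries have absolute value at most $n^\delta$.

The proof is in Appendix F. Theorems 4.2 and 5.3 immediately give the dichotomy.

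**Corollary 5.4 (Dichotomy).** Assume $m$-OV, and let $\mathcal F$ be any family of rational tensors of order $m$. The following are equivalent.

1. There is $\eta>0$ such that, for every $\mathsf X\in\mathcal F$, a randomized algorithm solves $\mathsf{Train}(\mathsf X)$ on $O(\log n)$-bit inputs in time $O_{\mathsf X}(n^{m-\eta})$.
2. The partition rank is bounded on $\mathcal F$.

The implication from 2 to 1 is unconditional.

### 5.3 Classification for Moderate Entries

Let $B\ge2$ bound the absolute values of the entries. For a nonempty family $\mathcal F$, let $\tau(\mathcal F)$ be the infimum of all $\tau$ with the following property: for some constant $C$, every $\mathsf X\in\mathcal F$ has an algorithm for $\mathsf{Train}(\mathsf X)$ running in time $O_{\mathsf X}(n^\tau(Bb)^C)$.

The *interaction hypergraph* $\mathcal H(\mathcal F)$ has vertex set $[m]$. Its edges are the singletons and all sets $J$ such that, for every $s$, some member of $\mathcal F$ contains $\mathsf I_s$ on $J$.

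For a hypergraph $\mathcal H$, let $\omega(\mathcal H)$ be the time exponent of the following task. Read $O(\log n)$-bit integer tables $f_J$ for $J\in\mathcal H$, and compute $\sum_{x:\,x_t=i}\prod_Jf_J(x_J)$ for all $t$ and $i$.

**Theorem 5.5 (Classification).** Every nonempty family satisfies $\tau(\mathcal F)\le\omega(\mathcal H(\mathcal F))$. Under $m$-OV it also satisfies $\tau(\mathcal F)\ge\max_{J\in\mathcal H(\mathcal F)}|J|$, and the following hold.

- **Part 1.** If $\mathcal H(\mathcal F)$ is acyclic, meaning that it has a join tree, then the two bounds coincide.
- **Part 2.** If the tensor rank is bounded on $\mathcal F$, then $\tau(\mathcal F)=1$. Otherwise $\tau(\mathcal F)\ge2$.
- **Part 3.** If the partition rank is unbounded on $\mathcal F$, then $\tau(\mathcal F)=m$. Otherwise $\tau(\mathcal F)\le m-\alpha_{m-1}$.

The proof is in Appendix G. For $m=3$ there are four cases.

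| Edges of size at least 2 | Example | $\tau(\mathcal F)$ |
|---|---|---|
| none | bounded head dimension | $1$ |
| one or two pairs | matrix attention, tree attention | $2$ |
| all three pairs, but not the triple | Strassen attention | in $[2,\omega]$ |
| the triple and its pairs | ordinary tensor attention | $3$ |

With the recently announced bound $\omega\le9/4$ [Ope26], no third-order family has an exponent in $(1,2)$ or in $(9/4,3)$ under $3$-OV.

## 6 Discussion and Conclusion

Without a bound on the entries, the cost of tensor attention is governed by the weight tensor. Bounded partition rank gives a polynomial speedup for both passes in every order, and under $m$-OV no other family has one.

The results have three limitations. The saving in Theorem 4.2 is small and the hidden constants are large, so we do not propose Algorithm 1 for practical use. The time lower bounds are conditional, although the reductions behind them are not. Finally, Theorem 5.5 leaves a gap for cyclic hypergraphs, which in order three closes if $\omega=2$.

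# Appendix

**Roadmap.** Appendix A discusses the techniques and two extensions, and Appendix B reviews related work. Appendix C proves the structural facts about tensors. Appendix D derives the gradients. Appendix E analyzes the algorithm, Appendix F proves hardness, and Appendix G proves the classification.

## A Further Discussion and Extension

**What is new and what is borrowed.** The main new algorithmic ingredient is Lemma 4.3, which handles products of functions on arbitrary blocks of variables. Several other steps build on earlier ideas.

- Subtracting the score of a sampled pivot goes back to Fredman's trick and its randomized uses [Fre76, CVX22].
- Summing over small boxes with Lemma 4.1 follows the listing algorithm of [BG26].
- Truncating near the row maximum and expanding the exponential follows [GHSXY26].
- Lemma F.3 is a $k$-fold version of the number field dimension reduction of Saha, Xu and Ye [SXY26]. We combine their idea with the Chinese remainder encoding of [Che20].

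**Masks.** Theorem 4.2 extends to any mask that is a cell and leaves each row nonempty. One multiplies every weight passed to Lemma 4.4 by the indicator of the mask. The causal mask, which requires $x_t\le x_1$ for all $t$, is an example.

**Other losses.** The proof of Lemma 3.1 uses only the matrix $G=\partial\mathsf{Loss}/\partial Y$. The algorithm therefore backpropagates any given upstream gradient through one head.

## B Related Work

**Fast attention computation.** Matrix attention at any temperature in fixed dimension is studied in [GHSXY26, HC26]. These results and [SXY26] give the order-two picture, where partition rank is matrix rank. Chakrabarti, Pitassi and Alman [CPA26] classify poly-attention, whose scores are sums of multilinear inner products along a prescribed hypergraph. Our weight tensors are arbitrary, and Lemma C.1 extracts the hypergraph from the tensor.

**Tensor ranks in algorithms.** Alman, Turok, Yu and Zhang [ATYZ24] used tensor rank and slice rank to parameterize dynamic programs, and showed that constant slice rank captures all-pairs shortest paths. Likewise, Lemma 4.4 with $m=r=3$ includes counting negative triangles. It thus rests on the recent advances in [AV26, ALPPW26, BG26].

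**Comparisons between ranks.** Bounds related to Lemma 5.2 follow by comparing both subrank and partition rank with geometric rank [CY25, CM23]. Derivatives are used to produce decompositions in [BDE19, CM23]. We include a direct proof because we need the restriction over $\mathbb Q$ in every order. Lemma C.1 is close in spirit to Karam's results on ranks defined by families of partitions [Kar23].

## C Tensor Rank Structure

### C.1 Large partition rank gives an identity tensor

*Proof of Lemma 5.2.* Write $\mathsf X(a_1,\dots,a_k)=\langle F(a_1,\dots,a_{k-1}),a_k\rangle$, where $F$ is multilinear and vector-valued. Take vectors of indeterminates $a_{t,i}$ for $t\in[k-1]$ and $i\in[s]$. For $\iota\in[s]^{k-1}$, put
$$F_\iota=F(a_{1,\iota_1},\dots,a_{k-1,\iota_{k-1}}).$$

Suppose first that the $F_\iota$ are linearly independent over the field of rational functions. Some maximal minor is a nonzero polynomial, so they remain independent at some rational point. Fix such a point. For $t<k$, let $U_t$ have columns $a_{t,1},\dots,a_{t,s}$. By independence, there are rational vectors $c_1,\dots,c_s$ with
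$$\langle F_\iota,c_l\rangle=\mathbf 1[\iota=(l,\dots,l)].$$
Taking them as the columns of $U_k$ gives the containment.

Suppose now that the $F_\iota$ are dependent. After renaming the indeterminates, we have
$$F(a_{1,1},\dots,a_{k-1,1})=\sum_{\iota\ne(1,\dots,1)}\lambda_\iota F_\iota$$
for rational functions $\lambda_\iota$. Fix a rational point at which all $\lambda_\iota$ are defined. At this point, differentiate once in each vector $a_{t,1}$, in an arbitrary direction $z_t$. Then take the inner product with $z_k$. The left side becomes $\mathsf X(z_1,\dots,z_k)$.

On the right, $F_\iota$ depends on $a_{t,1}$ only for $t$ in $J_\iota=\{t:\iota_t=1\}$, which is a proper subset of $[k-1]$. The product rule gives one summand for each $\iota$ and each $J\subseteq J_\iota$:
$$\bigl(\partial_{[k-1]\setminus J}\lambda_\iota\bigr)\cdot\langle\partial_JF_\iota,z_k\rangle .$$
The first factor is multilinear in the variables indexed by the nonempty set $[k-1]\setminus J$. The second is multilinear in those indexed by $J\cup\{k\}$. So every summand is a split term. Their number is less than
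$$\sum_{\iota\in[s]^{k-1}}2^{|J_\iota|}=(s+1)^{k-1},$$
contrary to the assumption on the partition rank. ∎

### C.2 Decomposition along the interaction hypergraph

**Lemma C.1.** Let $\mathcal H$ consist of the singletons and of all sets on which $\mathsf X$ contains $\mathsf I_s$. Then $\mathsf X$ is a sum of $(s+1)^{O(1)}$ rational multilinear product terms whose blocks all lie in $\mathcal H$.

*Proof.* Substituting all-ones vectors into $\mathsf I_s$ shows that $\mathcal H$ is closed under taking nonempty subsets. Call the other nonempty subsets of $[m]$ *bad*. Start with $\mathsf X$ as a single term with block $[m]$. We remove the bad sets in order of nonincreasing size.

Let $Q$ be the next bad set, and suppose there are currently $r$ terms. Write $u=a_Q$ and $v=a_{[m]\setminus Q}$. Separating the terms that have $Q$ as a block gives
$$\mathsf X(u,v)=w_0(u,v)+\sum_lf_l(u)w_l(v).$$
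We may assume that the $w_l$ are linearly independent, by keeping a maximal independent subset and adjusting the $f_l$. Choose rational points $q_j$ for which the square matrix $(w_l(q_j))$ is invertible. Each $f_l$ is then a linear combination of the forms
$$\mathsf X(\cdot,q_j)-w_0(\cdot,q_j).$$

Since $Q$ is bad, Lemma 5.2 writes $\mathsf X(\cdot,q_j)$ as a sum of fewer than $(s+1)^{m-1}$ split terms on $Q$. No block of $w_0$ contains $Q$, because the proper supersets of $Q$ are bad and have already been removed. Hence $w_0(\cdot,q_j)$ is a sum of at most $r$ split terms on $Q$.

Substitute these expressions for the $f_l$. This removes the block $Q$ and introduces only proper subsets of $Q$ as new blocks. At most $r+r^2(r+(s+1)^{m-1})$ terms result. There are fewer than $2^m$ steps, which gives the stated bound. ∎

## D Gradient Formulation and Analysis

*Proof of Lemma 3.1.* Differentiating the softmax gives
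$$\frac{\partial Y_{x_1,c}}{\partial S(x)}=P(x)\bigl(v_c(x)-Y_{x_1,c}\bigr),$$
and the other rows of $Y$ do not depend on $S(x)$. The formula for $\Gamma(x):=\partial\mathsf{Loss}/\partial S(x)$ follows. By the chain rule,
$$\frac{\partial\mathsf{Loss}}{\partial\mathsf X_{c_1,\dots,c_m}}=\sum_x\Gamma(x)\prod_tA_{t,x_t,c_t},$$
$$\frac{\partial\mathsf{Loss}}{\partial A_{t,i,c}}=\sum_{x:\,x_t=i}\Gamma(x)\,\mathsf X(A_{1,x_1},\dots,e_c,\dots,A_{m,x_m}),$$
$$\frac{\partial\mathsf{Loss}}{\partial V_{t,i,c}}=\sum_{x:\,x_t=i}P(x)\,G_{x_1,c}\prod_{t'\notin\{1,t\}}V_{t',x_{t'},c},$$
where the unit vector $e_c$ is in position $t$.

Column $c$ of $Y$ is $\mathsf{Mar}_1(v_c)$, and we compute these columns first. After expanding $\mathsf X$ in coordinates, each gradient is a linear combination of entries of $\mathrm{poly}(d)$ marginals of the stated kind.

All coefficients and weights are at most $2^{O(b)}$ in absolute value, $\sum_xP(x)=n$, and $nd\le2^b$. Errors in $Y$ and in the marginals are therefore amplified by at most $2^{O(b)}$. A sufficiently large constant $C$ suffices. ∎

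## E Running Acceleration via Cell Approximation

Section E.1 removes one block from a score. Section E.2 repeats this to obtain cells. Section E.3 computes threshold sums, and Section E.4 completes the algorithm.

### E.1 Removing one block: key step

**Lemma E.1.** Let $\mathcal U,\mathcal V$ be finite nonempty sets, let $s\ge1$, and let
$$T(u,v)=w_0(u,v)+\sum_{l=1}^rf_l(u)w_l(v).$$
One can sample at most $(s+1)^r$ pairwise disjoint rectangles $R_\nu=\mathcal U_\nu\times\mathcal V_\nu$, each with a function $T_\nu$ on $\mathcal U\times\mathcal V$, such that the following hold.

- **Part 1.** $T_\nu\le T$ on $R_\nu$.
- **Part 2.** For scalars $c_{l,j}$ and points $q_j\in\mathcal V$ depending on $\nu$,
$$T_\nu(u,v)=w_0(u,v)+\sum_{l,j\in[r]}c_{l,j}\,w_l(v)\,w_0(u,q_j).$$
- **Part 3.** Call $(u,v)$ *missed* if $T(u,v)\ge0$ but $(u,v)$ lies in no set $R_\nu\cap\{T_\nu\ge0\}$. For every $u$, the expected fraction of $v$ such that $(u,v)$ is missed is at most $(3^r-1)/s$.

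The sampling uses $O_r(s^r(|\mathcal U|+|\mathcal V|))$ arithmetic operations and evaluations of the given functions.

*Proof.* We use induction on $r$. For $r=0$, take the whole rectangle with the function $T$.

Let $r\ge1$. Split $\mathcal V$ into $\mathcal V^+,\mathcal V^-,\mathcal V^0$ according to the sign of $w_r$. Draw $p_1,\dots,p_s$ independently and uniformly from $\mathcal V$.

For $\sigma\in\{+,-\}$, call $v$ *eligible for $(u,\sigma)$* if $v\in\mathcal V^\sigma$ and $T(u,v)\ge0$. Its *ratio* is $T(u,v)/|w_r(v)|$. Let $j(u,\sigma)$ be the index of an eligible sample of least ratio, with ties broken by index. It is undefined if no sample is eligible.

We form at most $s+1$ branches, whose rectangles are disjoint.

- The first branch has rectangle $\mathcal U\times\mathcal V^0$ and function $T'=T-f_rw_r$.
- For each $j$ with $p_j\in\mathcal V^\sigma$ and $\sigma\ne0$, there is a branch with rectangle $\{u:j(u,\sigma)=j\}\times\mathcal V^\sigma$ and function
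$$T'(u,v)=T(u,v)-\frac{w_r(v)}{w_r(p_j)}\,T(u,p_j).$$

In a branch of the second kind, $f_r$ cancels. We get $T'=w_0'+\sum_{l<r}f_lw_l'$, where
$$w_l'(v)=w_l(v)-\frac{w_l(p_j)}{w_r(p_j)}w_r(v),\qquad w_0'(u,v)=w_0(u,v)-\frac{w_r(v)}{w_r(p_j)}w_0(u,p_j).$$
In every branch, apply the induction hypothesis to $T'$ on all of $\mathcal U\times\mathcal V$, with fresh randomness. Intersect the resulting rectangles with the rectangle of the branch.

**Proof of Part 1.** On the first branch, $T'=T$. On the others, $w_r(v)/w_r(p_j)>0$ and $T(u,p_j)\ge0$, so $T'\le T$. Now apply the induction hypothesis.

**Proof of Part 2.** Each $w'_l$ lies in the span of $w_1,\dots,w_r$. Each $w'_0(\cdot,q)$ lies in the span of $w_0(\cdot,q)$ and $w_0(\cdot,p_j)$. Substituting into the inductive formula therefore adds only the one point $p_j$.

**Proof of Part 3.** Fix $u$, and draw $v$ uniformly and independently of the samples. Suppose that $T(u,v)\ge0$. Then $(u,v)$ lies in a branch with $T'(u,v)\ge0$, unless the following happens for some sign $\sigma$: the point $v$ is eligible for $(u,\sigma)$, and its ratio is strictly below that of every eligible sample.

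For a given $\sigma$, at most one of the $s+1$ points $v,p_1,\dots,p_s$ has this property relative to the others. By symmetry, the exception has probability at most $2/(s+1)$.

The row $u$ meets at most three branches. Conditioning on the samples and using the induction hypothesis in each of them bounds the missed fraction by
$$\frac2s+3\cdot\frac{3^{r-1}-1}s=\frac{3^r-1}s .$$

Finally, the recursion has $O_r(s^{r-1})$ internal nodes, and each uses $O_r(s(|\mathcal U|+|\mathcal V|))$ operations. ∎

### E.2 Removing all blocks

*Proof of Lemma 4.3.* List the nonempty proper subsets of $[m]$ as $Q_1,\dots,Q_M$, in order of nonincreasing size. After stage $k$, we maintain at most $K_k$ pairs $(C,T)$ with three properties.

1. The sets $C$ are disjoint cells, and $T\le S$ on $C$.
2. Each $T$ is a sum of at most $r_k$ split terms whose blocks lie in $\{Q_{k+1},\dots,Q_M\}$.
3. In expectation, the sets $C\cap\{T\ge0\}$ miss at most $k\varepsilon n^m/M$ points of $\{S\ge0\}$.

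We start with the pair $([n]^m,S)$, so $K_0=1$ and $r_0=r$.

At stage $k+1$, let $Q=Q_{k+1}$, $u=x_Q$ and $v=x_{[m]\setminus Q}$. For each pair $(C,T)$, the terms of $T$ with block $Q$ have the form $f_l(u)w_l(v)$. Let $w_0$ be the sum of the other terms. Apply Lemma E.1 with
$$s=\lceil3^{r_k}MK_k/\varepsilon\rceil,$$
and replace $(C,T)$ by the pairs $(C\cap R_\nu,T_\nu)$.

Each $R_\nu$ is a cell, because $Q$ is nonempty and proper. Property 1 then follows from Part 1 of Lemma E.1. By Part 3, each old pair loses at most $\varepsilon n^m/(MK_k)$ points in expectation, which gives property 3.

For property 2, consider a block $Q'$ of a term of $w_0$. We have $Q'\ne Q$ and $|Q'|\le|Q|$, so $Q'\cap Q$ is a proper subset of $Q$. The terms of $w_l(v)w_0(u,q_j)$ have as blocks the blocks of $w_l$ and the nonempty sets $Q'\cap Q$. All of these come after $Q$ in the list. So Part 2 gives property 2 with $r_{k+1}=r_k+r_k^3$.

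After stage $M$ no blocks remain, so every $T$ is zero. The cells therefore lie inside $\{S\ge0\}$ and miss at most $\varepsilon n^m$ of its points in expectation.

We may take $K_{k+1}=K_k(s+1)^{r_k}$, and so
$$K_{k+1}/\varepsilon=O_r\bigl((K_k/\varepsilon)^{r_k+1}\bigr).$$
It follows that $K_M=O_r(\varepsilon^{-c})$ with $c=\prod_{k<M}(r_k+1)=(r+1)^{O(1)}$. Every table has at most $n^{m-1}$ entries. Every number is obtained from the input by an arithmetic expression of size $O_r(1)$, so it has $O_r(b)$ bits. This proves the running time.

For $m=3$, write each term as a one-variable function times a two-variable function. When $Q$ is a pair, $v$ is a single coordinate $x_t$. By Part 2, the map $w_0\mapsto T_\nu$ is then a linear operator acting on $x_t$ alone. In each term of $w_0$, only the two-variable factor depends on $x_t$, so the operator just replaces that table by another one. The number of terms does not grow, and none remain after the three pairs have been processed. Hence $c=(r+1)^3$ suffices. ∎

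### E.3 Fast computation of threshold sums

*Proof of Lemma 4.4.* We may assume that $n$ is large in terms of $r$. Let $g=\lfloor n^\eta\rfloor$. Pad the domain so that $g$ divides $n$, setting $W=0$ on the new points, and let $N=n/g$.

Apply Lemma 4.3 with $\varepsilon=g^{-2}$ to $S$ and to $-S-1$. Let $I^+$ and $I^-$ be the indicators of the two unions of cells. Each is a sum of $O_r(g^{2c'})$ cylinder products. Since $S$ is integer-valued, the sets $\{S\ge0\}$ and $\{-S-1\ge0\}$ partition $[n]^m$. So $I^++I^-$ takes values in $\{0,1\}$, and it vanishes on at most $2n^m/g^2$ points in expectation.

Fix a coordinate $t'\ne t$ and cut its range into $N$ intervals of length $g$. A *segment* is obtained by letting $x_{t'}$ range over one interval and fixing all other coordinates. For each of the $n^m/g$ segments, we compute
$$\Sigma_1=\sum_{x\in\text{segment}}W(x)I^+(x),\qquad \Sigma_2=\sum_{x\in\text{segment}}\bigl(I^+(x)+I^-(x)\bigr).$$

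The segments are indexed by $[n]^{m-1}\times[N]$. On this grid, each of $\Sigma_1,\Sigma_2$ is a sum of $O_r(g^{2c'+1})$ cylinder products, one for each cell and each position within an interval. Our choice of $\eta$ gives
$$g^{2c'+1}\le n^{\alpha_m-2\eta},\qquad N^{\alpha_m}\ge n^{\alpha_m-\eta}.$$
We can therefore cut the grid into $g^{m-1}$ cubes of side $N$ and apply Lemma 4.1 to each. This takes time $g^{m-1}N^m\mathrm{poly}(b)=(n^m/g)\,\mathrm{poly}(b)$.

If $\Sigma_2=g$, then the sign of $S$ is decided on the whole segment, and $\Sigma_1$ is its exact contribution. Otherwise we evaluate the segment directly, with $O_r(g)$ operations. The expected number of such segments is at most $2n^m/g^2$, so they cost $O_r(n^m/g)$ operations in expectation.

The coordinate $x_t$ is constant on each segment, so adding the contributions gives all $n$ sums. Sampling the cells costs $O_r(g^{2c'}n^{m-1}\mathrm{poly}(b))$, which is within the stated bound because $\alpha_m\le1$. ∎

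### E.4 Putting the algorithm together

*Proof of Theorem 4.2.* By Lemma 3.1, it suffices to approximate one marginal $\mathsf{Mar}_t(W)$.

**Step 1.** We tabulate the factors of the $r$ split terms of $S$ in time $O_r(n^{m-1}\mathrm{poly}(d,b))$. If $q$ is the common denominator of the input, then $q^{m+2}S$ has integer tables with $O(b)$ bits. We clear denominators in this way before every call to Lemma 4.4.

**Step 2.** For any thresholds $\theta_1,\dots,\theta_n$, the function $S(x)-\theta_{x_1}$ has $r+1$ split terms. One call to Lemma 4.4 with weight $1$ decides, for all $i$ at once, whether $\mu_i\ge\theta_i$. So $O_r(b)$ calls find all row maxima exactly.

**Step 3.** Let $T(x)=S(x)-\mu_{x_1}\le0$. Let $L$ be a sufficiently large integer multiple of $b$, and let $p$ be the Taylor polynomial of the exponential of degree $10L$. Then $|p(z)-e^z|\le e^{-L}$ on $[-L,0]$. Hence
$$\widetilde e(x)=\mathbf 1[T(x)+L\ge0]\;p(T(x))$$
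satisfies $|\widetilde e-e^T|\le e^{-L}$ everywhere.

**Step 4.** Expand $p(T)$ into monomials in the $r+1$ terms of $T$. This gives $O(L)^{r+1}$ cylinder products with $\mathrm{poly}(b)$-bit tables. For a cylinder product $W'$ with $O(b)$-bit tables, one call to Lemma 4.4 per monomial computes all sums $\sum_{x:\,x_t=i}\widetilde e(x)W'(x)$ exactly.

**Step 5.** The normalizers $D_i=\sum_{x:\,x_1=i}e^{T(x)}$ are at least $1$. Step 4, with $t=1$ and $W'=1$, approximates them within $n^{m-1}e^{-L}$. We obtain $O(b)$-bit numbers $\gamma_i$ with $|\gamma_i-1/D_i|=O(n^{m-1}e^{-L})$. Then
$$|\gamma_{x_1}\widetilde e(x)-P(x)|=O(n^{m-1}e^{-L}).$$
Step 4 with $W'(x)=\gamma_{x_1}W(x)$ now returns $\mathsf{Mar}_t(W)$ with error $O(n^{2m}e^{-L}\|W\|_\infty)$. This is at most $2^{-Cb}$ by the choice of $L$.

In total there are $O_r((db)^{O(r)})$ calls to Lemma 4.4, each on a score with $r+1$ terms. The bounds on $\eta$ follow from Lemma 4.3. ∎

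## F Hardness

Section F.1 encodes Boolean vectors in constant dimension. Section F.2 uses this encoding to prove the lower bound.

### F.1 Tools for dimension reduction

We use two classical facts.

**Fact F.1 (Class field towers, see [TV02]).** There is a constant $\Delta$ such that, for every power of two $h\ge2$, there is a totally real number field of degree $h$ and discriminant at most $\Delta^h$ in which the prime $2$ splits completely.

To obtain these fields, take a real quadratic field in which $2$ splits and sufficiently many primes ramify. By genus theory and the Golod–Shafarevich criterion, it has an infinite, everywhere unramified pro-$2$ extension in which both primes above $2$ split completely. The finite subextensions have the same root discriminant as the quadratic field.

**Fact F.2 (Transference, [Ban93]).** For a full-rank lattice in $\mathbb R^h$, the covering radius times the length of a shortest nonzero dual vector is at most $h$.

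**Lemma F.3 (Encoding).** Fix $k\ge2$ and $c,\delta>0$. There is a constant $\ell$ such that the following holds for large $n$ and $D\le c\log n$. There are a map $\phi:\{0,1\}^D\to\{0,\dots,\lfloor n^\delta\rfloor\}^\ell$ and a set $Z\subseteq\mathbb Z\cap[0,\ell n^{k\delta}]$ with
$$\langle y_1,\dots,y_k\rangle=0\iff\langle\phi(y_1),\dots,\phi(y_k)\rangle\in Z .$$
Evaluating $\phi$ and testing membership in $Z$ each take time $n^{o(1)}$.

*Proof.* Let $\ell\ge2$, and consider vectors $y_t$ made of $\ell$ strings $y_{t,l}\in\{0,1\}^h$. Call $\psi:\{0,1\}^h\to\mathbb Z$ *separating* if the integer $\sum_{l=1}^\ell\prod_t\psi(y_{t,l})$ determines whether $\langle y_1,\dots,y_k\rangle=0$.

**Step 1: small separating maps exist.** We show that, for every power of two $h\ge2$, some separating map has $|\psi|\le\ell^{Ch}$. Here $C$ and the hidden constants in this step depend only on $k$.

Let $K$ be the field of Fact F.1. Embed its ring of integers $\mathcal O_K$ in $\mathbb R^h$ by the real embeddings $\sigma_1,\dots,\sigma_h$. The dual lattice is the inverse different, whose nonzero elements have field norm at least $\Delta^{-h}$ in absolute value. By the AM–GM inequality, they have length at least $\sqrt h/\Delta$. By Fact F.2, the covering radius of $\mathcal O_K$ is at most $\Delta\sqrt h$.

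Let $q$ be the power of two in $(\ell,2\ell]$. Since $2$ splits completely, $\mathcal O_K/q\mathcal O_K\cong(\mathbb Z/q)^h$ as rings. Each $y\in\{0,1\}^h$ therefore has a representative $\theta(y)\in\mathcal O_K$ of length at most $2\ell\Delta\sqrt h$.

Modulo $q$, the element $\Theta=\sum_l\prod_t\theta(y_{t,l})$ is a vector of $h$ counts, each between $0$ and $\ell$. It vanishes modulo $q$ exactly when the tuple is orthogonal.

Let $\xi$ be the difference of the elements $\Theta$ of an orthogonal tuple and a non-orthogonal tuple. Then $\xi\ne0$, so $\prod_j|\sigma_j(\xi)|\ge1$. Put
$$R_j=1+\sum_\theta\sigma_j(\theta)^2,$$
where the sum runs over the $2k\ell$ representatives involved. Then $|\sigma_j(\xi)|\le2\ell R_j^{k/2}$, and each of these upper bounds is at least $1$. The mean of the $R_j$ is $\ell^{O(1)}$. The AM–GM inequality gives
$$|\sigma_1(\xi)|\ \ge\ \prod_{j=1}^h\bigl(2\ell R_j^{k/2}\bigr)^{-1}\ \ge\ \ell^{-O(h)}.$$

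Set $\psi(y)=\lfloor M\sigma_1(\theta(y))\rfloor$. Then $M^{-k}\sum_l\prod_t\psi(y_{t,l})$ differs from $\sigma_1(\Theta)$ by at most $\ell^{O(h)}/M$. So $\psi$ is separating for some $M=\ell^{O(h)}$.

**Step 2: an efficient encoding.** Let $h$ be the power of two in $(\frac14\log\log n,\frac12\log\log n]$. We find the map $\psi$ of Step 1 by exhaustive search. There are at most $(2\ell^{Ch}+1)^{2^h}=n^{o(1)}$ candidates, and each is tested in polylogarithmic time.

Pad each $y$ with zeros and view it as an $\ell\times w$ array of $h$-bit strings $y_{l,j}$, where $w=\lceil D/(\ell h)\rceil=O(2^{4h})$. For large $n$, there are distinct primes $p_1,\dots,p_w$ in $(2\ell^{kCh+1},\ell^{C'h}]$, where $C'=kC+6$. Define $\phi(y)_l\in[0,\prod_jp_j)$ by
$$\phi(y)_l\equiv\psi(y_{l,j})\pmod{p_j}\quad\text{for all }j.$$

The residue of $\langle\phi(y_1),\dots,\phi(y_k)\rangle$ modulo $p_j$ determines the integer $\sum_l\prod_t\psi(y_{t,l,j})$, whose absolute value is below $p_j/2$. It therefore determines whether the $j$-th columns of the $k$ arrays are orthogonal. Let $Z$ consist of the integers in $[0,\ell n^{k\delta}]$ that pass this test for every $j$.

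Finally, $\prod_jp_j\le n^{C'c(\log\ell)/\ell+o(1)}$, which is at most $n^\delta$ for a large enough constant $\ell$. ∎

### F.2 Main result for the lower bound

**Lemma F.4.** Assume $k$-OV, where $2\le k\le m$. For all $\eta,\delta>0$ there is $s$ with the following property. If a fixed tensor $\mathsf X$ contains $\mathsf I_s$ on a set of size $k$, then no randomized $O(n^{k-\eta})$-time algorithm computes $Y$, or $\partial\mathsf{Loss}/\partial\mathsf X$, with entrywise error $1$. This holds even for $E=0$, $b=O(\log n)$ and entries bounded by $n^\delta$.

*Proof.* We may assume $\delta\le\eta\le1$. Take $c$ from Hypothesis 5.1 for the saving $\eta/2$. Apply Lemma F.3 with $\delta/(4k)$ in place of $\delta$, and put $s=\ell^2+\ell+4$. Let $\mathsf X$ contain $\mathsf I_s$ on $J$ with $|J|=k$, and put $J'=J\setminus\{1\}$.

**The tokens.** Assign the $k$ lists of an instance to the modes in $J$. Every mode has $n+1$ tokens.

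- A mode in $J'$ has the $n$ vectors of its list, called *real* tokens, and one *null* token.
- If $1\in J$, then mode $1$ has the vectors of its list, with one of them repeated.
- In a mode $t\notin J$, every row of $A_t$ is the vector $u_t$ of Definition 2.2.

Let $\rho(x)$ indicate that all tokens of $x$ in $J'$ are real, and let $\nu(x)$ indicate that all are null. Let $\Phi(x)$ be the $k$-fold inner product of the encoded tokens, with null tokens encoded by zero.

**The score.** Let $\Lambda=\lceil10m\ln n\rceil$. For each $z\in Z$ and each integer $0\le\beta\le m\ln n$, consider
$$S=-\Lambda\rho\,(\Phi-z)^2-\Lambda(1-\rho-\nu)-(\beta+1)\rho+\rho .$$
Expanding writes $S$ as $\sum_{l=1}^s\prod_{t\in J}F_{t,x_t,l}$, where we keep the final summand $\rho$ as the term $l=s$. The integer matrices $F_t$ have entries $O(n^{\delta/2}\log n)$. Setting $A_t=F_tU_t^\top$ realizes this score with the weight tensor $\mathsf X$. For large $n$, all entries are at most $n^\delta$.

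Choose the values so that $v_1=\kappa\rho$ and all other $v_c$ vanish, where $\kappa$ is a constant fixed below. Take $E=0$. Then $Y_{i,1}=\kappa p_i$, where $p_i=\sum_{x:\,x_1=i}P(x)\rho(x)$.

**The output.** Let $N_i$ count the choices of real tokens in $J'$ that give $\Phi=z$ for query $i$. These choices have score $-\beta$. The all-null choice has score $0$, and every other choice has score at most $-\Lambda$. The key modes outside $J$ cancel from the softmax. Hence
$$p_i=\frac{N_ie^{-\beta}}{1+N_ie^{-\beta}}+O(n^{-2}).$$
If there is no orthogonal tuple, then every $p_i$ is $O(n^{-2})$ for all $z$ and $\beta$. Otherwise $N_i\ge1$ for some $z$ and $i$, and the choice $\beta=\lfloor\ln N_i\rfloor$ gives $p_i\in[0.49,0.74]$.

**The gradient.** For $t\in J$, the injectivity of $U_t$ gives a linear form $\lambda_t$ with $\lambda_t(U_ty)=y_s$. For $t\notin J$, choose $\lambda_t$ with $\lambda_t(u_t)=1$. Let $\mathsf D=\lambda_1\otimes\cdots\otimes\lambda_m$. Replacing $\mathsf X$ by $\mathsf X+\theta\mathsf D$ adds $\theta\rho$ to the score, so
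$$\Bigl\langle\frac{\partial\mathsf{Loss}}{\partial\mathsf X},\mathsf D\Bigr\rangle=\kappa^2\sum_ip_i^2(1-p_i).$$
If there is no orthogonal tuple, this is always $o(1)$. Otherwise it is at least $0.12\kappa^2$ for some $(z,\beta)$, because all summands are nonnegative.

An entrywise error of $1$ changes the left side by at most the constant $\|\mathsf D\|_1$. For a sufficiently large constant $\kappa$, either the output or the gradient therefore distinguishes the two cases.

There are $O(n^{\delta/4}\log n)$ pairs $(z,\beta)$, and we repeat each call $O(\log n)$ times to reduce the error probability. An $O(n^{k-\eta})$-time algorithm would thus solve $k$-OV in time $n^{k-\eta+\delta/4+o(1)}=O(n^{k-\eta/2})$, a contradiction. ∎

*Proof of Theorem 5.3.*

**Proof of Part 1.** Lemma 5.2 gives matrices $U_1,\dots,U_m$. Given inputs $F_t\in\mathbb Q^{n\times s}$ for $\mathsf I_s$, put $A_t=F_tU_t^\top$, and pad the values and the target with zero columns. The scores, the nonzero columns of the output, and the loss are unchanged. The formulas of Appendix D give
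$$\frac{\partial\mathsf{Loss}}{\partial F_t}=\frac{\partial\mathsf{Loss}}{\partial A_t}\,U_t,\qquad \frac{\partial\mathsf{Loss}}{\partial\mathsf X}=(U_1\otimes\cdots\otimes U_m)\,\frac{\partial\mathsf{Loss}}{\partial\mathsf I_s}.$$
Left inverses of the $U_t$ recover the last gradient. All errors grow by a factor that depends only on $\mathsf X$.

**Proof of Part 2.** Take $s$ from Lemma F.4 with $k=m$, and let $r=(s+1)^{m-1}$. Lemma 5.2 supplies the required containment. ∎

## G Classification for Moderate Entries

**Lemma G.1.** Suppose that a fixed tensor $\mathsf X$ is a sum of $r\ge1$ rational multilinear product terms with blocks in $\mathcal H$, and that $\mathcal H$ contains all singletons. Then, for every $\tau>\omega(\mathcal H)$, the problem $\mathsf{Train}(\mathsf X)$ can be solved in time $O_{\mathsf X,\tau}(n^\tau(Bb)^{O(r)})$.

*Proof.* This is the usual polynomial method, applied to each term separately. Write $S=T_1+\dots+T_r$, where $|T_l|\le R=O_{\mathsf X}(B^m)$. Let $L$ be a sufficiently large multiple of $b$. For a Taylor polynomial $p$ of degree $O(R+L+\log r)$, the product $\prod_lp(T_l)$ approximates $e^S$ with relative error $e^{-L}$.

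This product expands into $O_{\mathsf X}((Bb)^{O(r)})$ functions of the form $\prod_{J\in\mathcal H}f_J(x_J)$. Their tables have $O_{\mathsf X}(\mathrm{poly}(B,b))$ bits, and we reduce to short integers by binary expansion. One-variable weights can be absorbed into the singleton tables.

We first compute the normalizers with relative error $e^{-L}$. We then absorb their rounded reciprocals into the table of mode $1$. This gives every marginal required by Lemma 3.1. ∎

*Proof of Theorem 5.5.* Write $\mathcal H=\mathcal H(\mathcal F)$. There are finitely many subsets of $[m]$, so for some $s$ no member of $\mathcal F$ contains $\mathsf I_s$ on a set outside $\mathcal H$. By Lemma C.1, every member is a sum of a bounded number of product terms with blocks in $\mathcal H$. Lemma G.1 gives $\tau(\mathcal F)\le\omega(\mathcal H)$.

Let $k=\max_{J\in\mathcal H}|J|$. If $k=1$, the lower bound follows from the size of the output. Let $k\ge2$, and suppose that every member has running time $O_{\mathsf X}(n^{k-2\eta}(Bb)^C)$ for some $\eta,C>0$. On inputs with $B\le n^{\eta/(2C)}$ and $b=O(\log n)$, this is $O_{\mathsf X}(n^{k-\eta})$. That contradicts Lemma F.4 for a member containing a sufficiently large identity tensor on an edge of size $k$.

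**Proof of Part 1.** Message passing along a join tree computes all marginals with $O(n^k)$ operations [Yan81]. Hence $\omega(\mathcal H)\le k$.

**Proof of Part 2.** If the tensor rank is bounded, apply Lemma G.1 with singleton blocks. If it is unbounded, Lemma C.1 shows that $\mathcal H$ has an edge of size at least $2$.

**Proof of Part 3.** If the partition rank is unbounded, then $[m]\in\mathcal H$ by Lemma 5.2. So $\tau(\mathcal F)\ge m$, and direct evaluation gives equality.

If it is bounded, apply Lemma G.1 with all nonempty proper subsets as edges. It remains to compute the marginals of a cylinder product in a coordinate $t$. Sum first over a coordinate $t'\ne t$. The factor that ignores $x_{t'}$ comes out of this sum, and what remains is a sum of $n$ cylinder products on $[n]^{m-1}$. Applying Lemma 4.1 to batches of size $\lfloor n^{\alpha_{m-1}}\rfloor$ evaluates it in time $n^{m-\alpha_{m-1}+o(1)}$. The remaining summation takes $O(n^{m-1})$ operations.

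For $m=3$, the sum over $x_{t'}$ is one ordinary matrix product. This gives the bound $\omega$ in the table of Section 5.3. ∎
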